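# Preconditioners, Hidden Rotations, and the Missing Conserved Quantities of Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow has too few conserved quantities to serve as coordinates on the flat minima that symmetries create. In a two-layer linear network of width $h$, these minima have dimension $h^2$, while only $h(h+1)/2$ quantities are conserved. The deficit is the dimension of the rotation group. We ask whether another optimizer can make it up, and find that the obstruction is topological. When the input and output dimensions are at least $2h$, no preconditioner that avoids blow-up conserves more quantities than gradient flow. Moreover, any continuous learning rule that follows a moving teacher can be made to rotate its hidden layer by any prescribed rotation, using a curriculum that ends on the task where it began. For preconditioners that respect the symmetry, we determine all dimensions in which an improvement exists. There are two infinite families and four exceptional cases, the latter arising from the octonions. Parallel results hold for radial networks. If blow-up is allowed, a linear network can conserve a full set of $h^2$ quantities.

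## 1 Introduction

A continuous symmetry of a neural network turns each minimum of the loss into a family of minima. Conserved quantities record which members of the family are compatible with a given initialization. Zhao et al. (2023) proposed using them as coordinates along the family, and observed that there are not enough of them. Symmetric generators yield conserved quantities. Rotations yield only a differential constraint, the vanishing of total angular momentum. Linear and radial networks of width $h$ are both left $\binom h2$ coordinates short.

Their framework allows the learning rate to be a matrix, and this suggests a remedy. Whether a generator is symmetric depends on the metric on parameter space, and that metric is a design choice. Indeed, near any full-rank point, a suitable weight-dependent learning rate conserves a full set of coordinates. We therefore ask: *what is the largest number of conserved quantities that a learning-rate matrix can provide?*

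Our approach is to move the task around closed loops and follow the weights. The resulting displacement along the minimum depends on the optimizer, but for a family of loops its homotopy class does not. Our contributions are:

1. A proof that **every hidden rotation** is produced by some cyclic curriculum, for any continuous learning rule that tracks its teacher (Theorem 4.1).
2. An **optimality theorem for gradient flow** among all preconditioners that avoid blow-up, and the list of dimensions in which a full set of coordinates can be conserved (Theorem 5.1).
3. A **classification** of the dimensions in which a symmetry-respecting preconditioner conserves more than gradient flow (Theorem 5.2).
4. A construction of **all the missing quantities** for linear networks, at the cost of blow-up (Theorem 5.4).

Section 2 reviews earlier work and Section 3 sets up preconditioned flows. Sections 4 and 5 state the results, and Section 6 gives applications. Longer proofs are in the appendices.

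## 2 Related Work

**Conserved quantities.** Conservation of the imbalance between layers (Arora et al., 2018; Du et al., 2018) was linked to symmetry by Kunin et al. (2021) and Zhao et al. (2023). Marcotte et al. (2023) proved that Euclidean gradient flow on two-layer linear networks has no other conserved quantities. Marcotte et al. (2024) extended their Lie-algebraic method to a prescribed non-Euclidean metric. Nguyen and Montúfar (2026) identify the gap between symmetries and conservation laws with the non-integrability of a distribution, and treat further architectures. These works count conserved quantities for a given flow. We bound the count over all metrics at once, which a local computation of Lie brackets cannot do.

**Preconditioning and drift.** Symmetry-respecting preconditioners are used for low-rank estimation (Tong et al., 2021) and fine-tuning (Zhang and Pilanci, 2024). Pashakhanloo and Koulakov (2023) study rotation of hidden representations caused by gradient noise. Ger and Barak (2026) observe history dependence under Adam when a task is revisited. The rotation we obtain needs neither noise nor a particular optimizer.

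**Holonomy and topology.** Reorientation at zero angular momentum is the falling-cat phenomenon (Guichardet, 1984; Montgomery, 1993). Bisson et al. (2026) compute such holonomy for factorizations of correlation matrices. Nontrivial bundles are known to obstruct gauge fixing (Singer, 1978) and repeatable motion of robot arms (Gottlieb, 1986; Baker and Wampler, 1988), and we borrow this viewpoint.

Structure groups of spheres were studied by Leonard (1971) and Čadek and Crabb (2006). We need the analogous problem for Grassmannians. Splittings of their universal bundles were studied by Stong (1984), and we claim no priority for the splitting statement in Lemma C.2. Its proof uses integrality conditions of Schwarzenberger type, in the spirit of Glover et al. (1982). We know of no earlier treatment of arbitrary structure groups in this setting.

## 3 Preconditioned flows and flat minima

### 3.1 Networks and their symmetries

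We consider $F_\theta(x)=U\sigma(Vx)$ with $\theta=(U,V)\in\mathbb R^{m\times h}\times\mathbb R^{h\times n}$ and $h\ge2$, trained with the square loss $\mathcal L$. A group $G\subseteq \mathrm{GL}_h$ acts by $g\cdot(U,V)=(Ug^{-1},gV)$. We treat two cases together.

| | Linear | Radial |
|---|---|---|
| Activation $\sigma(z)$ | $z$ | $f(\Vert z\Vert^2)z$ |
| Group $G$ | $\mathrm{GL}_h$ | $O(h)$ |
| Outer dimension $N\ge h$ | $\min(m,n)$ | $n$ |
| Full-rank set $P$ | $\operatorname{rank}U=\operatorname{rank}V=h$ | $\operatorname{rank}V=h$ |
| Invariant $\pi(\theta)$ | $UV$ | $(V^TV,\,UV)$ |
| $q_0=\dim G-\binom h2$ | $h(h+1)/2$ | $0$ |

Here $f$ is smooth and is not of the form $cs^a$ on $(0,\infty)$. In both cases $\pi:P\to B:=\pi(P)$ is a principal $G$-bundle. Its fibers are the orbits, and the orbit of a minimum is a flat minimum.

### 3.2 Conserved quantities

A *preconditioner* is a smooth map $\varepsilon$ from $P$ to positive definite symmetric matrices on parameter space. It defines the flow
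$$\dot\theta=-\varepsilon(\theta)\nabla\mathcal L(\theta).\tag{1}$$

**Definition 3.1.** A $C^1$ function $Q:P\to\mathbb R$ is *conserved* if it is constant along the trajectories of (1) in $P$ for every finite dataset. We write $q(\varepsilon)$ for the largest number of conserved quantities whose differentials are independent at some point.

For $\varepsilon=I$ in the linear case, $\operatorname{Tr}[M(VV^T-U^TU)]$ is conserved for each symmetric $M$. Its gradient is $2(-UM,MV)$, which is nonzero on $P$ if $M\neq0$. Hence $q(I)\ge q_0$.

Let $T_\theta=\ker d\pi_\theta$ be the tangent space to the orbit. The *horizontal space* $H_\theta=\varepsilon(\theta)T_\theta^\perp$ is its orthogonal complement in the metric $\varepsilon^{-1}$. The following is a case of the orthogonality criterion of Marcotte et al. (2024); see Appendix A.

**Proposition 3.2.** *A $C^1$ function $Q$ is conserved if and only if $dQ$ vanishes on $H_\theta$ for every $\theta\in P$.*

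### 3.3 Classes of preconditioners

We say that $\varepsilon$ *respects* a linear map $\rho$ of parameter space if $\varepsilon(\rho\theta)=\rho\,\varepsilon(\theta)\rho^T$. We call $\varepsilon$:

- *equivariant* if it respects the action of $G$;
- *isotropic* if it respects $(U,V)\mapsto(aU,Vb)$ for all $a\in O(m)$ and $b\in O(n)$;
- *complete* if every piecewise smooth path $[0,1]\to B$ lifts to a horizontal path, starting from any point of its initial fiber.

Completeness means that the weights cannot blow up in finite time while $\pi(\theta)$ follows a regular path. It is a mild requirement (Appendix A).

**Proposition 3.3.** *A preconditioner is complete if the network is radial, or if it is equivariant, or if its condition number is bounded on $P$.*

**Example 3.4.** Every constant learning-rate matrix is complete. Layerwise scalar learning rates are also isotropic. For linear networks, the scaled flow $\dot U=-\nabla_U\mathcal L\,(VV^T)^{-1}$, $\dot V=-(U^TU)^{-1}\nabla_V\mathcal L$ of Tong et al. (2021) has all three properties.

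## 4 Cyclic curricula produce every rotation

Suppose $N\ge2h$ and fix $\theta_0=(U_0,V_0)\in P$. Choose $\theta_1\in P$ with $V_1V_0^T=0$ and, in the linear case, $U_1^TU_0=0$. For $g\in SO(h)$, define a moving teacher $\theta^g=(U^g,V^g)$ by
$$\theta^g(t)=\begin{cases}(1-t)\theta_0+t\theta_1,&0\le t\le1,\\ (2-t)\theta_1+(t-1)\,g\cdot\theta_0,&1\le t\le2.\end{cases}\tag{2}$$
The orthogonality conditions keep this path in $P$. The teacher computes the same function at times $0$ and $2$, so its labels form a cyclic curriculum.

Let $V(g,t)$ be the first layer of a student that starts at $\theta_0$ and is trained on this curriculum. We assume that $V(g,t)$ is continuous in $(g,t)$. This allows momentum, weight decay, adaptive step sizes, arbitrary memory, and noise with a fixed seed. Discrete iterates may be joined by line segments.

The student *tracks* the teacher if $V(g,t)V^g(t)^T$ is invertible for all $g$ and $t$. In words, it never becomes blind to an input direction that the teacher uses. For a linear network it suffices that $\Vert UV-U^gV^g\Vert_{\rm op}$ stays below the $h$-th singular value of $U^gV^g$, since $V$ is then injective on the row space of $V^g$. We write $V^+$ for the pseudoinverse.

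**Theorem 4.1.** *If the student tracks the teacher, then for every $R\in SO(h)$ there are $g\in SO(h)$ and a positive definite symmetric $S$ such that*
$$V(g,2)\,V_0^+=SR.$$
*If the student ends on the orbit of $\theta_0$, its final weights are therefore $(SR)\cdot\theta_0$. In the radial case they are exactly $R\cdot\theta_0$.*

*Proof.* The matrix $A(g,t)=V(g,t)\,V^g(t)^+g$ is invertible and continuous in $(g,t)$. We have $A(g,0)=g$, and $A(g,2)=V(g,2)V_0^+$ because $(gV_0)^+=V_0^+g^{-1}$. The orthogonal polar factor of $A(g,t)$ is thus a homotopy of maps $SO(h)\to SO(h)$ that starts at the identity. The final map has degree one, so it is surjective. In the radial case, $SR\in O(h)$ forces $S=I$. ∎

**Corollary 4.2.** *Suppose the student tracks the teacher and always ends on the orbit of $\theta_0$. Then, for some $g$, the segment between its initial and final weights contains a point with $\operatorname{rank}V<h$.*

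*Proof.* Otherwise $(1-s)A(g,2)+sI$ is invertible for all $g$ and all $s\in[0,1]$. Its polar factor would deform a map of degree one to a constant. ∎

**Example 4.3 (Gradient flow).** Take a linear network with $m=n$, $U_0=V_0^T$ and $U_1=V_1^T$. Along (2) we have $\dot VV^T=U^T\dot U$, which is horizontality for $\varepsilon=I$. The imbalance and the angular momentum vanish throughout, yet the hidden layer turns by $g$.

## 5 The maximal number of conserved quantities

### 5.1 Complete preconditioners

A conserved quantity cannot distinguish the endpoints of different cyclic curricula. This leads to our main bound, proved in Appendix B.

**Theorem 5.1.** *Let $\varepsilon$ range over complete preconditioners.*

1. *With $k=\min(h,N-h)$, we have $q(\varepsilon)\le\dim G-\binom k2$. In particular,*
$$\max_\varepsilon q(\varepsilon)=q(I)=q_0\qquad\text{whenever }N\ge2h.$$
2. *If $\varepsilon$ is isotropic, then $q(\varepsilon)\le q_0$ whenever $N>h$.*
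3. *Some $\varepsilon$ has $q(\varepsilon)=\dim G$ if and only if $N=h$ or $(h,N)\in\{(3,4),(7,8)\}$.*

*For real-analytic $\varepsilon$, the bound in part 1 also holds for conserved quantities defined only on an open subset of $P$.*

### 5.2 Equivariant preconditioners

For equivariant preconditioners we can decide in every dimension whether an improvement exists. Let $q_0+e(h,N)$ be the maximum of $q(\varepsilon)$ over this class.

**Theorem 5.2.** *We have $e(h,N)=0$ except in the following cases, in each of which $e(h,N)>0$.*

| $(h,N)$ | Extra quantities $e(h,N)$ | Origin |
|---|---|---|
| $N=h$ | $\binom h2$ | a square layer |
| $N=h+1$, $h$ odd | at least $\binom h2-\left(\frac{h-1}2\right)^2+1$; exactly $\binom h2$ if $h=3,7$ | complex or octonion multiplication |
| $(6,7)$ | $7$ | $G_2$ |
| $(5,7)$ | $6$ | $G_2$ |
| $(6,8)$ | $6$ | $\mathrm{Spin}(7)$ |
| $(5,8)$ | $4$ | $\mathrm{Spin}(7)$ |

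The proof, in Appendix C, identifies $\binom h2-e(h,N)$ with the smallest dimension of a structure group of the tautological bundle over the Grassmannian.

**Example 5.3 (Five neurons, seven inputs and outputs).** Let $a,b$ be an orthonormal basis of $\ker V\subset\mathbb R^7$. The octonionic cross product $w=a\times b$ is determined up to sign and lies in the row space of $V$. Put $J_wx=w\times x$. The construction of Lemma C.0 gives a preconditioner for the linear network that conserves $VV^T$ and, up to a common sign, $Vw$ and $VJ_wV^T$. These contribute $15+4+2=21$ independent quantities, against $15$ for gradient flow.

### 5.3 Allowing blow-up

Completeness cannot be removed from Theorem 5.1. The following is proved in Appendix D.

**Theorem 5.4.** *For every linear network with $N\ge h$, some preconditioner has $h^2$ smooth conserved quantities that form local coordinates at every point of every orbit.*

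Outside the cases of Theorem 5.1(3), every such preconditioner is incomplete. In particular, its condition number is unbounded.

## 6 Applications

**Low-rank adapters and attention.** An adapter and a query–key pair each enter the network through a product $UV$, usually with $N\ge2h$. Suppose such a pair is trained with the other weights frozen. By Theorem 5.1, no preconditioner of bounded condition number has more than $h(h+1)/2$ independent quantities that are conserved for all losses of the product.

**Radial networks.** Zhao et al. (2023) left open whether radial networks have conserved quantities. For two layers and $n\ge2h$, every conserved quantity is constant, whatever the preconditioner. For isotropic preconditioners, $n>h$ suffices.

**Averaging checkpoints.** Corollary 4.2 concerns two checkpoints from a single run that compute the same function. No continuous learning rule that tracks the curricula (2) can guarantee that interpolating between such checkpoints preserves the rank of the hidden layer.

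## 7 Discussion

The shortage of conserved quantities found by Zhao et al. (2023) comes from the topology of the factorization. When $N\ge2h$, the Euclidean metric already does as well as any complete preconditioner.

Two questions remain open. For $h<N<2h$, we have not determined the maximum over preconditioners that are neither equivariant nor isotropic. For odd $h\neq3,7$, we show that $e(h,h+1)$ is positive without computing it. Our counts also concern functions of the weights under data-independent preconditioners. Optimizers with internal state or data-dependent metrics are covered only by the results of Section 4.

## A Horizontal spaces and transport

**Proof of Proposition 3.2.** As the dataset varies, the loss gradients at $\theta$ span the orthogonal complement of
$$K_\theta=\{\delta\theta:\ \delta F_\theta(x)=0\text{ for all }x\}\supseteq T_\theta .$$
Since $dQ$ and $H$ are continuous, it suffices to show that $K_\theta=T_\theta$ on a dense set. This is immediate in the linear case.

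In the radial case, let $U\ne0$ and put $S=V^TV$, $W=UV\neq0$ and $s=x^TSx$. For $t>0$, the equation $\delta F_\theta(tx)=0$ reads
$$t^2f'(t^2s)\,(x^T\delta S\,x)\,Wx+f(t^2s)\,\delta W x=0 .$$
The functions $uf'(u)$ and $f(u)$ are linearly independent on $(0,\infty)$, because $f$ is not a power. Hence $\delta Wx=0$ and $(x^T\delta S\,x)Wx=0$ whenever $s>0$. These polynomial identities give $\delta W=0$ and $\delta S=0$. ∎

**Proof of Proposition 3.3.** A horizontal lift can be continued as long as it stays in a compact subset of $P$. In the radial case $\pi$ is proper, so it always does. If $\varepsilon$ is equivariant, then $H$ is a principal connection, and all paths lift (Kobayashi and Nomizu, 1963, Ch. II).

Now suppose the network is linear and $\varepsilon$ has condition number at most $\kappa$. The velocity of a path $W(t)$ in $B$ satisfies $(I-WW^+)\dot W(I-W^+W)=0$. One lift of $\dot W$ at $(U,V)$ is therefore
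$$v'=\big((I-WW^+)\dot WW^+U,\ \ VW^+\dot W\big).$$
The horizontal lift $v$ minimizes $v^T\varepsilon^{-1}v$ among all lifts. Thus $\Vert v\Vert\le\sqrt\kappa\Vert v'\Vert\le c\Vert\theta\Vert$, where $c$ depends only on $\kappa$ and the path. By Grönwall's inequality the weights stay bounded. Every limit point has a product of rank $h$, and so lies in $P$. ∎

**Transport.** If $\varepsilon$ is complete, lifting a path gives a diffeomorphism between the fibers over its endpoints, which we call *transport*. Let $Q=(Q_1,\dots,Q_r)$ be a tuple of conserved quantities. Transport preserves $Q$. Since $dQ$ vanishes on $H$, its rank equals the rank of its restriction to the fiber. Consequently,
$$\operatorname{rank}dQ\ \text{ is invariant under transport.}\tag{3}$$

**The Grassmannian inside $B$.** Let $\mathrm{St}=\{X\in\mathbb R^{h\times N}:XX^T=I\}$. Define $j:\mathrm{St}\to P$ by $j(X)=(X^T,X)$, padded with zeros, in the linear case, and by $j(X)=(0,X)$ in the radial case. This map is $O(h)$-equivariant, so it induces a map from the Grassmannian $\mathrm{Gr}_h(\mathbb R^N)$ to $B$. The pullback of $P$ is the bundle of frames (orthonormal frames in the radial case) of the tautological bundle $\gamma$.

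For $N>h$, the space $B$ is connected and the oriented Grassmannian $\widetilde{\mathrm{Gr}}_h(\mathbb R^N)$ is simply connected. We write $\gamma$ for its tautological bundle as well. When $N=h+1$, this is the tangent bundle of $S^h$.

## B Proof of Theorem 5.1

Fix a tuple $Q$ of conserved quantities and a point $\theta_0\in P$.

**Part 1.** We may assume $k\ge2$. Put $d=\binom k2$ and embed $SO(k)$ as the upper left block of $SO(h)$.

Obtain $V_1$ from $V_0$ by replacing its first $k$ rows with independent rows orthogonal to the row space of $V_0$. In the linear case, obtain $U_1$ from the columns of $U_0$ in the same way. In the radial case, take $U_1=U_0$. For $g\in SO(k)$, the path (2) stays in $P$. Indeed, its last $h-k$ rows are fixed, and for $0<t<2$ its first $k$ rows are independent modulo the row space of $V_0$. The same holds for the columns of $U$ in the linear case.

Lift the loop $\pi\circ\theta^g$ horizontally from $\theta_0$. The lift has the form $a(g,t)\cdot\theta^g(t)$, where $a$ is continuous and $a(g,0)=I$. It ends at $\Phi(g)\cdot\theta_0$, with $\Phi(g)=a(g,2)g$. The map $\Phi:SO(k)\to G$ is smooth and homotopic to the inclusion.

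We claim that $d\Phi$ has rank $d$ somewhere. The identity component of $G$ deformation retracts onto $SO(h)$. Restriction from $SO(h)$ to $SO(k)$ is surjective in mod 2 cohomology (Hatcher, 2002, §3.D). So $\Phi^*$ is nonzero in degree $d$. If the rank of $d\Phi$ were always below $d$, the area formula would show that the compact image of $\Phi$ has $d$-dimensional Hausdorff measure zero. The image would then have covering dimension below $d$, and hence no Čech cohomology in degree $d$ (Hurewicz and Wallman, 1941, Chs. VII–VIII). This is impossible, since $\Phi^*$ factors through that group.

Take $g$ where $d\Phi$ has rank $d$. The map $g\mapsto Q(\Phi(g)\cdot\theta_0)$ is constant, so $dQ$ has rank at most $\dim G-d$ at $\Phi(g)\cdot\theta_0$. By (3), the same bound holds at $\theta_0$.

**Local quantities.** Let $\varepsilon$ be analytic and let $Q$ be defined only near $\theta_0$. Replace $\theta_1$ in (2) by $(1-s)\theta_0+s\theta_1$. The pairs $(s,g)$ for which the path stays in $P$ form an open subset of $\mathbb R\times SO(k)$. One component of this set contains both $[0,1]\times\{I\}$ and $\{1\}\times SO(k)$.

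On that component, the endpoint $\Phi(s,g)$ is analytic, and $\partial_g\Phi$ has rank $d$ somewhere. It therefore has rank $d$ at points arbitrarily close to $(0,I)$. For such points the entire lift stays arbitrarily close to $\theta_0$. Hence $\operatorname{rank}dQ\le\dim G-d$ along a sequence converging to $\theta_0$, and so at $\theta_0$.

**Part 2.** For $\theta=(U,V)\in P$, let $a\in O(m)$ be $I$ on the column space of $U$ and $-I$ on its complement. Define $b\in O(n)$ in the same way from the row space of $V$. The orthogonal involution $(U',V')\mapsto(aU',V'b)$ fixes the orbit of $\theta$ pointwise. Its $(-1)$-eigenspace
$$E_\theta=\{(\delta U,\delta V):U^T\delta U=0,\ \delta V\,V^T=0\}$$
is therefore orthogonal to $T_\theta$. By isotropy, $\varepsilon(\theta)$ commutes with the involution. It follows that $E_\theta=\varepsilon(\theta)E_\theta\subseteq H_\theta$.

Thus $c\cdot j(X(t))$ is horizontal for every $c\in G$ and every path in $\mathrm{St}$ with $\dot XX^T=0$. Inside $\mathbb R^{h+1}\subseteq\mathbb R^N$, such paths are parallel frames on the round sphere $S^h$, whose holonomy group is $SO(h)$. Fix one frame $X$ there. Then $Q$ is constant on $\{cg\cdot j(X):g\in SO(h)\}$ for each $c\in G$. So $\operatorname{rank}dQ\le q_0$ on the whole fiber through $j(X)$. Since $B$ is connected, (3) extends the bound to $P$.

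**Part 3.** Existence follows from Theorem 5.2 and Proposition 3.3. Conversely, suppose $N>h$ and $dQ$ has rank $\dim G$ at $\theta_0$. By (3), we may assume that $\theta_0$ lies over the image of the Grassmannian.

The point $\theta_0$ is isolated in its level set of $Q$ within its fiber. A contraction of a loop moves the transported point continuously inside that level set. Hence transport around every contractible loop fixes $\theta_0$. Transporting $\theta_0$ now defines a section over the simply connected space $\widetilde{\mathrm{Gr}}_h(\mathbb R^N)$, so $\gamma$ is trivial there.

For $N\ge h+2$, this contradicts $c_2(\gamma\otimes\mathbb C)\neq0$, which follows from (4) below. For $N=h+1$, it says that $S^h$ is parallelizable, so $h\in\{3,7\}$ (Bott and Milnor, 1958). ∎

## C Proof of Theorem 5.2

### C.1 Reduction to structure groups

A closed subgroup $C\subseteq O(h)$ is a *structure group* of $\gamma$ if $\gamma$ is associated with a principal $C$-bundle. Over $\mathrm{Gr}_h(\mathbb R^N)$, this is equivalent to the existence of a smooth $O(h)$-equivariant map $\psi:\mathrm{St}\to O(h)/C$. Let $d(h,N)$ be the least dimension of a structure group over $\mathrm{Gr}_h(\mathbb R^N)$.

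**Lemma C.0.** $e(h,N)=\binom h2-d(h,N)$.

*Proof.* Let $C$ and $\psi$ be as above. Put $X=V$ if $N=n$, and $X=U^+$ otherwise. Define a $G$-equivariant map $\Psi:P\to G/C$ by
$$\Psi(\theta)=(XX^T)^{1/2}\,\psi\big((XX^T)^{-1/2}X\big),$$
omitting the first factor in the radial case.

The preimage of the identity coset is a principal $C$-bundle over $B$. Choose a connection on it and extend it to a principal connection $H$ on $P$. Then $d\Psi$ vanishes on $H$. Choose a $G$-invariant metric for which $H$ is orthogonal to the orbits, and let $\varepsilon$ be its inverse. Every smooth function of $\Psi$ is conserved, so $q(\varepsilon)\ge\dim G-\dim C$.

For the upper bound we may assume $N>h$. An equivariant $\varepsilon$ defines a principal connection. Its restricted holonomy groups are conjugate Lie subgroups of $G$, say of dimension $\delta$. Conserved quantities are constant on their orbits, so $q(\varepsilon)\le\dim G-\delta$.

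The pullback connection over $\mathrm{Gr}_h(\mathbb R^N)$ has a holonomy group $\Gamma$ of dimension at most $\delta$. This group has finitely many components, because the Grassmannian has finite fundamental group. The bundle reduces to $\Gamma$ (Kobayashi and Nomizu, 1963, Theorem II.7.1). It reduces further to a maximal compact subgroup of $\Gamma$, since the quotient by that subgroup is contractible. After conjugation this subgroup lies in $O(h)$. Thus $\delta\ge d(h,N)$. ∎

### C.2 Constructions

If a closed subgroup $\Gamma\subseteq O(N)$ is transitive on $\mathrm{Gr}_h(\mathbb R^N)$, the action of a stabilizer on its plane gives a structure group. Hence $d(h,N)\le\dim\Gamma-h(N-h)$.

The $14$-dimensional group $G_2$ is transitive on lines and on $2$-planes in $\mathbb R^7$. The $21$-dimensional group $\mathrm{Spin}(7)$ is transitive on $2$-planes and on $3$-planes in $\mathbb R^8$ (Harvey, 1990). Passing to orthogonal complements gives
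$$d(6,7)\le8,\qquad d(5,7)\le4,\qquad d(6,8)\le9,\qquad d(5,8)\le6 .$$

For odd $h$, the group $SU(\frac{h+1}2)$ is transitive on lines in $\mathbb R^{h+1}$. This gives $d(h,h+1)\le(\frac{h-1}2)^2-1$, and in particular $d(3,4)=0$. Multiplying a unit octonion $x$ by the seven imaginary units gives a frame of $x^\perp$ that changes sign with $x$, so $d(7,8)=0$. Finally, $d(h,h)=0$.

### C.3 Obstructions

For lower bounds we pull back to the oriented Grassmannian. It is simply connected, so we may take structure groups to be connected. A structure group for $(h,N)$ is also one for $(h,N')$ when $h<N'\le N$, by restriction. We use three published results.

- **Spheres** (Leonard, 1971). For even $h$, the only proper closed connected subgroups of $SO(h)$ that are structure groups of $TS^h$ are $SU(3)$ and $U(3)$, with $h=6$, up to conjugacy.
- **Cross products** (Eckmann, 1943; Whitehead, 1963). Let $1\le r<N$. A unit vector orthogonal to an orthonormal $r$-frame in $\mathbb R^N$ can be chosen continuously only if $r=N-1$, or $r=1$ with $N$ even, or $(r,N)\in\{(2,7),(3,8)\}$.
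- **Integrality** (Atiyah and Hirzebruch, 1959). For a topological complex vector bundle $E$ on a compact complex manifold $Y$, the number $\int_Y\operatorname{ch}(E)\operatorname{td}(Y)$ is an integer.

The main case is $N=h+2$. Taking orthogonal complements identifies $\widetilde{\mathrm{Gr}}_h(\mathbb R^{h+2})$ with the quadric $Z=\{\sum z_i^2=0\}\subset\mathbb{CP}^{h+1}$. Its hyperplane class $x$ satisfies $x^i\ne0$ for $i\le h$. The bundle $(\gamma\otimes\mathbb C)\oplus\mathcal O(1)\oplus\mathcal O(-1)$ is trivial, so
$$c(\gamma\otimes\mathbb C)=1+x^2+x^4+\cdots.\tag{4}$$

In the next three lemmas, $h\ge3$ is odd and all bundles are over $Z$. In this case $H^*(Z;\mathbb Q)=\mathbb Q[x]/(x^{h+1})$. For a complex bundle $E$ of rank $r\le h$, write $c(E)=\prod_{i=1}^r(1+\omega_ix)$ with $\omega_i\in\mathbb C$, and set $\chi_E(z)=\prod_i(z-\omega_i)\in\mathbb Q[z]$. This polynomial is multiplicative for direct sums of total rank at most $h$. By (4),
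$$\chi_{\gamma\otimes\mathbb C}(z)=z\,\frac{z^{h+1}-1}{z^2-1},\tag{5}$$
which has distinct roots.

**Lemma C.1.** *If $\varphi$ is an integer-valued polynomial of degree at most $h$, then $\sum_i\varphi(\omega_i)\in\mathbb Z[\frac12]$.*

*Proof.* For $1\le d\le h$, let $Z_d\subseteq Z$ be a smooth linear section of complex dimension $d$. Its Hilbert polynomial $P_d(\omega)=\int_{Z_d}e^{\omega x}\operatorname{td}(Z_d)$ is integer-valued, with leading term $2\omega^d/d!$. Since $\operatorname{ch}E=\sum_i e^{\omega_ix}$, the integrality theorem gives $\sum_iP_d(\omega_i)\in\mathbb Z$. Comparison with the basis $\binom\omega d$ shows that $\varphi$ is a $\mathbb Z[\frac12]$-combination of $1,P_1,\dots,P_h$. ∎

**Lemma C.2.** *If $\gamma$ is a sum of two nonzero real subbundles, then $h=5$ and their ranks are $4$ and $1$.*

*Proof.* Let the ranks be $2a\ge2$ and $2b+1$. If $b=0$, the line bundle is trivial. A unit section then gives a cross product with $r=2$ on $\mathbb R^{h+2}$, so $h=5$.

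Suppose $b\ge1$, and put $M=(h+1)/2$. Odd Chern classes of complexified bundles vanish rationally. The two complexifications therefore have polynomials $u_1(z^2)$ and $z\,u_2(z^2)$, where
$$u_1(t)u_2(t)=\frac{t^M-1}{t-1}.$$
Both factors are monic, integral and nonconstant. Since $t^2+t+1$ is irreducible, $M\ge4$.

Let $u\in\{u_1,u_2\}$ have degree $s\le(M-1)/2$. Put $r=M-s$, so that $2r>M$, and put $D(t)=\prod_{i=0}^{r-1}(t-i^2)$. The polynomial
$$\frac{2D(z^2)}{(2r)!}=\binom{z+r}{2r}+\binom{z+r-1}{2r}$$
is integer-valued and vanishes at $0$. For $0\le i<s$, its product with $z^{2i}$ has degree at most $h-1$. Lemma C.1 gives
$$\sum_{u(\tau)=0}\tau^i\,\frac{D(\tau)}{(2r)!}\in\mathbb Z[\tfrac12],\qquad 0\le i<s .$$

Fix a root $\tau$ of $u$. Combine these relations using the coefficients of $u(t)/(t-\tau)$, which are algebraic integers. This shows that $u'(\tau)D(\tau)/(2r)!$ is integral over $\mathbb Z[\frac12]$. Because $u$ divides $t^M-1$, the number $u'(\tau)$ divides $M$ in $\mathbb Z[\tau]$. Hence
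$$M\,D(\tau)/(2r)!\ \text{ is integral over }\mathbb Z[\tfrac12].\tag{6}$$

Recall that $\tau\neq1$. Let $p=5$ if the order of $\tau$ is a power of $3$, and let $p=3$ otherwise. Fix a prime $\mathfrak p$ of $\mathbb Z[\tau]$ above $p$. A root of unity is congruent to $1$ modulo $\mathfrak p$ only if its order is a power of $p$. The squares modulo $3$ are $0,1$, and the squares modulo $5$ are $0,\pm1$. In either case, no factor $\tau-i^2$ lies in $\mathfrak p$.

Taking valuations in (6) now gives $v_p(M)\ge v_p((2r)!)\ge v_p(M!)$. So $p\nmid(M-1)!$, that is, $M\le p$. For $p=3$ this contradicts $M\ge4$. For $p=5$ we have $3\mid M$, so $M\ge6$, which is again a contradiction. ∎

**Lemma C.3.** *A connected structure group $C$ of $\gamma$ that acts irreducibly on $\mathbb R^h$ equals $SO(h)$.*

*Proof.* Since $h$ is odd, the commutant of $C$ is $\mathbb R$. Thus $\mathbb C^h$ is irreducible and $C$ is semisimple. Let $\mathfrak t$ be a complex Cartan subalgebra, with Weyl group $\mathcal W$.

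By the theorems of Borel and Chevalley, $H^*(BC;\mathbb C)=\mathbb C[\mathfrak t]^{\mathcal W}$ is a polynomial algebra on homogeneous invariants $I_i$. The map they define from $\mathfrak t$ to affine space is surjective. The classifying map of the $C$-bundle sends $I_i$ to $a_ix^{\deg I_i}$ for some $a_i\in\mathbb C$. Choose $\xi\in\mathfrak t$ with $I_i(\xi)=a_i$ for all $i$. Then every homogeneous invariant $I$ is sent to $I(\xi)x^{\deg I}$.

Chern classes correspond to the elementary symmetric functions of the weights of $\mathbb C^h$. Hence the weights, evaluated at $\xi$ and counted with multiplicity, are exactly the roots of (5). The weights are symmetric under negation and odd in number, so $0$ is a weight. It has multiplicity one, and the other weights take distinct values on the unit circle.

Suppose two nonzero weights differ by a root $\alpha$. Their $\alpha$-string does not contain $0$, since consecutive nonzero multiples of $\alpha(\xi)$ have different moduli. A line meets a circle at most twice, so the string has length two. The reflection in $\alpha$ therefore exchanges the two weights.

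By irreducibility, every weight is joined to $0$ by a chain of weights whose successive differences are roots. It follows that every nonzero weight is conjugate to a root. In particular, the highest weight is a root, and faithfulness forces $C$ to be simple.

If this root is the highest root, the zero weight has multiplicity equal to the rank. If it is the highest short root, the multiplicity is the number of short simple roots. Multiplicity one leaves only $SO(h)$, or $G_2$ with $h=7$. For $G_2$, three nonzero weights sum to zero. Three unit complex numbers with sum zero have ratios of order $3$, which is impossible for eighth roots of unity. ∎

### C.4 Conclusion

Let $C\ne SO(h)$ be a connected structure group over $\widetilde{\mathrm{Gr}}_h(\mathbb R^N)$, with $N>h$.

**Even $h$.** By Leonard's theorem, $h=6$ and $C$ is $SU(3)$ or $U(3)$. This gives $d(6,7)=8$.

For $N=8$, an $SU(3)$-structure would give $\gamma\otimes\mathbb C=E\oplus\bar E$ with $c_1(E)=0$. Then (4) yields both $2c_2(E)=x^2$ and $c_2(E)^2=x^4$, contradicting $x^4\ne0$. So $d(6,8)=9$.

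For $N=9$, an orthogonal complex structure $J$ on $\gamma$ would define a cross product $(v_1,v_2,v_3,w)\mapsto Jw$, where $J$ acts on $\{v_1,v_2,v_3\}^\perp$. No such cross product exists on $\mathbb R^9$. Hence there is no proper $C$ for $N\ge9$.

**Odd $h$ and $N\ge h+2$.** By Lemmas C.2 and C.3, $h=5$, and $C$ fixes a vector and acts irreducibly on its complement. So $C$ is conjugate to $SU(2)$, $U(2)$ or $SO(4)$.

In the first two cases, $\gamma=\mathbb R\oplus E$ for a complex bundle $E$ of rank two. If $c_1(E)$ vanishes rationally on $Z$, then $\chi_E=\chi_{\bar E}$, and (5) would have repeated roots. This excludes $SU(2)$, so $d(5,7)=4$. It also excludes $U(2)$ for $N=8$, because $H^2(\widetilde{\mathrm{Gr}}_5(\mathbb R^8);\mathbb Q)=0$. So $d(5,8)=6$.

For $N\ge9$, the fixed vector would give a cross product with $r=4$ on $\mathbb R^9$, which does not exist.

Thus $d(h,N)=\binom h2$ for every pair outside the table. Lemma C.0 and Section C.2 complete the proof. ∎

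## D Proof of Theorem 5.4

We use the theorem of Phillips (1967). If a manifold $Y$ has no compact component, differentiation is a weak homotopy equivalence from the space of submersions $Y\to\mathbb R^p$, with the weak $C^1$ topology, to the space of fiberwise surjective bundle maps $TY\to T\mathbb R^p$.

Apply this with $p=h^2$ to the fibers of $\pi$. They are copies of $\mathrm{GL}_h$, which has no compact component. The two mapping spaces form fiber bundles $\mathcal S$ and $\mathcal F$ over $B$, associated with $P$. Differentiation gives a map $\mathcal S\to\mathcal F$ that is a weak equivalence on each fiber, and hence on total spaces.

The bundle $\mathcal F$ has a section. On each orbit, take the constant map to $0$, covered by the isomorphisms
$$T_\theta\to\mathbb R^{h\times h},\qquad(-UM,\,MV)\mapsto M .$$
Since $B$ is a CW complex, this section lifts to $\mathcal S$ up to homotopy. The homotopy lifting property turns the lift into a section of $\mathcal S$.

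We obtain a continuous map $Q^0:P\to\mathbb R^{h^2}$ whose derivative along the orbits is continuous and invertible. Convolution in local trivializations and a partition of unity give a smooth $Q$ that approximates $Q^0$ and this derivative within any prescribed positive continuous tolerance. We may therefore assume that $dQ$ is invertible on every $T_\theta$.

The distribution $H=\ker dQ$ is then a smooth complement to the orbits. Choose a metric that makes $H$ orthogonal to them, and let $\varepsilon$ be its inverse. By Proposition 3.2, all $h^2$ components of $Q$ are conserved. ∎
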